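\documentclass[twocolumn]{autart}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Sparsest Formation Laplacians on a Prescribed Sensing Graph Are NP-Hard to Approximate within $n^{1-\varepsilon}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-uniform scaling formation control uses a symmetric positive semidefinite Laplacian whose kernel is the set of desired shapes. In an open multi-agent system, one needs to know which links such a Laplacian can do without, and how many weights must change when a link or an agent is lost. We answer both questions in the worst case over sensing graphs, with no limit on sensing range, for agents whose nominal coordinates are distinct along each scaling axis. We first show that on every such shape with enough agents, the tolerable link failures can be made to follow any given monotone Boolean circuit. We then prove that, for every fixed dimension and every $\varepsilon>0$, it is NP-hard to distinguish sensing graphs on $n$ agents in which $n^{1+\varepsilon}$ links suffice from those in which $n^{2-\varepsilon}$ links are necessary. This holds even for equally spaced agents. Keeping every link is within a factor $n/2$ of the optimum, so the exponent is sharp. The same gap holds for the number of modified weights in the minimum-perturbation update problem of He and Jing, after one edge removal or one departure, even when no new link is needed. The programming and sparsification theorems also hold for affine formations in general position.
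\end{abstract}

\end{frontmatter}

\section{Introduction}
Laplacian-based formation control stores a family of target shapes in the kernel of a matrix that is supported on the sensing graph. Affine formation control \cite{Lin2016,Zhao2018} stores all affine images of a nominal shape. Non-uniform scaling control \cite{HeJoin,HeJing} stores its translations and its stretches along $d$ orthogonal axes, and needs only two leaders. In both cases the matrix must be positive semidefinite with exactly the prescribed kernel. For non-uniform scaling, He and Jing \cite{HeJing} call the required properties a \emph{formation spectrum}.

Links are costly and can fail, so much work aims to use or to change as few of them as possible. He and Jing \cite{HeJing} ask for updates that restore the formation spectrum after a topology change with the fewest new links and, subject to that, the fewest modified weights. They give a minimal update for agent joining, a Schur complement update for agent leaving, and updates for edge changes under positivity conditions on the geometry. Sparse affine formations are designed by mixed-integer semidefinite programming \cite{Xiao2022} and by convex relaxation \cite{Li2026}. When every pair of agents may be linked, constructions with $O(n)$ links are known \cite{Kelly2014,Alfakih2013,HeJing}. These works do not determine what can be achieved when the available links are prescribed.

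For the other classical graph requirements, deleting unnecessary links one at a time is nearly optimal (Table~\ref{tab}). For global rigidity this follows from a theorem of Garamv\"olgyi and Jord\'an \cite{GJ2022}, which sparsifies a stress matrix while keeping its rank. Their argument does not keep its positive semidefiniteness.

\begin{table*}[t]
\scriptsize\centering
\caption{Spanning subgraphs that are minimal for a given requirement ($d$ fixed, $n$ large)}
\label{tab}
\begin{tabular}{l|c|c}
\hline
\textbf{Requirement} & \textbf{Largest minimal subgraph} & \textbf{Sparsest subgraph}\\
\hline
Connectivity & $n-1$ links & Any minimal one\\
Generic rigidity & $dn-\binom{d+1}{2}$ links & Any minimal one\\
Generic global rigidity \cite{GJ2022} & At most $(d+1)n-\binom{d+2}{2}$ links & Any minimal one is within a factor $2$\\
Formation spectrum, affine formation (this paper) & $\Theta(n^2)$ links & NP-hard within $n^{1-\varepsilon}$\\
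\hline
\end{tabular}
\end{table*}

This paper shows that positive semidefiniteness changes the problem completely. We assume symmetric weights and distinct nominal coordinates along each scaling axis, as in \cite{HeJing}, and we allow arbitrary sensing graphs. There are three contributions. (i) On every nominal shape with enough agents, any monotone circuit can be realized as the rule that decides which link failures are tolerable (Theorem~\ref{thm:program}). (ii) The sparsest Laplacian with a formation spectrum on a given sensing graph is NP-hard to approximate within $n^{1-\varepsilon}$, and this exponent is optimal (Theorem~\ref{thm:sparse}). (iii) The update problem of \cite{HeJing} is NP-hard to approximate within the same factor for edge removal and for agent leaving (Theorem~\ref{thm:repair}). Results (i) and (ii) extend to affine formations in general position (Theorem~\ref{thm:affine}).

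Section~\ref{sec:pre} reduces the formation spectrum to a condition on the line. Section~\ref{sec:problem} poses the problems, Section~\ref{sec:main} contains the results, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Graph Theory}
Graphs are simple and undirected, with a vertex set $V$ of $n\ge3$ agents. Edges are also called links, and $uv$ stands for $\{u,v\}$. Subgraphs are spanning and are identified with their edge sets. For symmetric matrices, $\langle A,B\rangle=\tr(AB)$, and $A_e=A_{uv}$ if $e=uv$. We write $[m]=\{1,\dots,m\}$.

A \emph{monotone circuit} $f$ is an acyclic network of input nodes $1,\dots,m$ and AND and OR gates with two predecessors each. It has no constants, and one node $h_*$ is the output. Its \emph{size} is its number of nodes. For $S\subseteq[m]$, $f(S)$ is the output when exactly the inputs in $S$ are true, and
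\[
\opt(f)=\min\{|S|: f(S)=1\}.
\]

\subsection{Formation and Desired Shape}
A nominal configuration $(\tilde p,R)$ consists of positions $\tilde p_v\in\mathbb R^d$ and a matrix $R\in\SO(d)$, whose columns $R_1,\dots,R_d$ are the scaling axes. Put $\tilde p_v^l=R_l^\top\tilde p_v$. The desired shapes form the space $\varPi(\tilde p,R)$ of all stacked vectors
\[
p_v=R\diag(\sigma)R^\top\tilde p_v+\sigma_0,\qquad \sigma,\sigma_0\in\mathbb R^d .
\]

\begin{assumption}[\cite{HeJing}]\label{ass}
For each $l\in[d]$, the numbers $\tilde p^l_v$, $v\in V$, are distinct.
\end{assumption}

Such a configuration is called \emph{admissible}.

\begin{definition}[\cite{HeJing}]
A symmetric matrix $L=[L_{uv}]$ with $d\times d$ blocks has a formation spectrum if $L\succeq0$, $\ker L=\varPi(\tilde p,R)$, and deleting the rows and columns of any two agents leaves a positive definite matrix.
\end{definition}

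Under Assumption~\ref{ass} the third condition follows from the first two, because an element of $\varPi(\tilde p,R)$ that vanishes at two agents is zero. We call a graph $H$ \emph{feasible} at $(\tilde p,R)$ if some $L$ with a formation spectrum has $L_{uv}=0$ for all distinct nonadjacent $u,v$. Adding links preserves feasibility. A feasible graph is $2$-vertex-connected \cite{HeJing}, so it has at least $n$ links.

\subsection{Stresses and Certificates}
For vectors $q=(q_v)_{v\in V}$, let
\[
\mathcal D=\Big\{\chi\in\mathbb R^V:\ \sum\nolimits_v\chi_vq_v=0\Big\}
\]
be their space of dependencies. A \emph{stress} of $(H,q)$ is a symmetric $V\times V$ matrix with range in $\mathcal D$ that vanishes on distinct nonadjacent pairs. It is \emph{definite} if it is positive semidefinite with range equal to $\mathcal D$. A \emph{certificate} for $(H,q)$ is a symmetric matrix $F$ that vanishes on the diagonal and on all links of $H$, and whose quadratic form on $\mathcal D$ is positive semidefinite and nonzero.

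Replacing $q_v$ by $\alpha_vTq_v$, with $\alpha_v\ne0$ and $T$ invertible, is called a \emph{renormalization}. It turns a stress $\Omega$ into $[\Omega_{uv}/(\alpha_u\alpha_v)]$ and a certificate $F$ into $[\alpha_u\alpha_vF_{uv}]$. Supports, definiteness and the products $\Omega_{uv}F_{uv}$ are unchanged.

\begin{lemma}\label{lem:line}
A graph $H$ is feasible at an admissible $(\tilde p,R)$ if and only if, for every $l\in[d]$, it has a definite stress for the vectors $q_v^l=(1,\tilde p^l_v)$.
\end{lemma}
\begin{pf}
Given $L$, put $\Omega^l_{uv}=R_l^\top L_{uv}R_l$. Then $\Omega^l\succeq0$. Moreover, $\Omega^l\chi=0$ if and only if $\chi\otimes R_l\in\ker L$, that is, $\chi\in\operatorname{span}(1_n,\tilde p^l)=\mathcal D^\perp$. Conversely, definite stresses $\Omega^l$ give the matrix
\begin{equation}\label{eq:L}
L=\sum\nolimits_{l}\Omega^l\otimes R_lR_l^\top ,
\end{equation}
which has a formation spectrum.
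\end{pf}

\begin{remark}\label{rem:cycle}
Orient a cycle and give each arc $(u,v)$ the weight $1/(\tilde p^l_v-\tilde p^l_u)$. The weighted Laplacian is a stress for $q^l$ that is nonzero on every link of the cycle. Hence, if $H$ is connected, any values prescribed on pairs outside $H$ extend to a stress supported on $H$ and those pairs. Adding small multiples of such stresses makes a definite stress nonzero on every link. Our notion of feasibility therefore agrees with \cite{HeJing}, where links must have nonzero weights.
\end{remark}

The next lemma is the standard semidefinite alternative; see \cite{CG2015} for its meaning in rigidity theory.

\begin{lemma}\label{lem:dual}
$(H,q)$ has either a definite stress or a certificate, but not both.
\end{lemma}
\begin{pf}
If $\Omega$ is positive semidefinite with range $\mathcal D$, and $F$ is positive semidefinite and nonzero on $\mathcal D$, then
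\begin{equation}\label{eq:pair}
\langle\Omega,F\rangle>0 .
\end{equation}
A stress and a certificate have disjoint supports, so both cannot exist.

Let $\mathcal M$ be the space of symmetric matrices with range in $\mathcal D$. Let $\mathcal Z$ be the space of symmetric matrices supported on $H$ and the diagonal. Suppose that $\mathcal M\cap\mathcal Z$ misses the open cone of matrices in $\mathcal M$ that are positive definite on $\mathcal D$. Separation gives a nonzero $Y\succeq0$ in $\mathcal M$ with $Y\in(\mathcal M\cap\mathcal Z)^\perp=\mathcal M^\perp+\mathcal Z^\perp$. Some $F\in\mathcal Z^\perp$ then has the same quadratic form on $\mathcal D$ as $Y$, and $F$ is a certificate.
\end{pf}

From now on the $q_v$ are pairwise linearly independent vectors of $\mathbb R^2$, unless stated otherwise. A set $U$ is \emph{null} for $F$ if $F$ vanishes on $U\times U$. Part (ii) below is the degree-two extension rule (see \cite{DJS2023}), written for certificates.

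\begin{lemma}\label{lem:tri}
Let $F$ be symmetric, zero on the diagonal, and positive semidefinite on $\mathcal D$.
\begin{enumerate}
\item[(i)] If $\{u,v,w\}$ is null and $q_w=\alpha q_u+\beta q_v$, then the rows of $F$ satisfy $F_{w\cdot}=\alpha F_{u\cdot}+\beta F_{v\cdot}$.
\item[(ii)] If $U$ is null and $F_{wu}=F_{wv}=0$ for distinct $u,v\in U$, then $U\cup\{w\}$ is null.
\end{enumerate}
\end{lemma}
\begin{pf}
Let $\chi\in\mathcal D$ be the given dependency. Since $\chi^\top F\chi=0$, semidefiniteness gives $F\chi\perp\mathcal D$. Thus $(F\chi)_t=\xi\cdot q_t$ for some $\xi\in\mathbb R^2$ and all $t\in V$. This vanishes at $t=u,v$, so $\xi=0$. This proves (i), and (ii) follows from it.
\end{pf}

\section{Problem Statement}\label{sec:problem}
The first problem asks how many of the available links are needed.

\begin{problem}\label{pb:sparse}
Given an admissible $(\tilde p,R)$ and a feasible graph $G$, find a feasible subgraph with the fewest links.
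\end{problem}

The second consists of the two deletion cases of \cite[Problem~1]{HeJing}.

\begin{problem}\label{pb:repair}
We are given an admissible $(\tilde p,R)$, a matrix $L$ with a formation spectrum whose nonzero off-diagonal blocks are the current links, and a link or an agent to be removed. Find a matrix $L^+$ with a formation spectrum that does not use it. First minimize the size of the set $E_{\rm add}$ of new links. Subject to this, minimize the size of the set $E_{\rm mod}$ of old links whose weights change.
\end{problem}

Our lower bounds do not depend on a specially chosen shape. A \emph{reference family} is any sequence of admissible rational configurations, one for each $n$, that is computable in time polynomial in $n$. An example is the equally spaced formation $\tilde p_v=v1_d$, $R=I_d$.

\section{Spectral Property Maintenance on a Prescribed Sensing Graph}\label{sec:main}

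\subsection{Programming the Tolerable Link Failures}

\begin{theorem}\label{thm:program}
There is an absolute integer constant $C$ with the following property. Let $f$ be a monotone circuit with $m$ inputs and size at most $g$. Let $k\ge1$, and let $(\tilde p,R)$ be an admissible configuration of $n\ge C(g+k)$ agents in any dimension. Then there is a graph $G$ whose links are partitioned into a backbone $G_0$ of at most $3n$ links and bundles $B_1,\dots,B_m$ of $2k$ links each, such that:
\begin{enumerate}
\item[(a)] if $f(S)=1$, then $G_0\cup\bigcup_{i\in S}B_i$ is feasible at every admissible configuration;
\item[(b)] if $H\subseteq G$ is feasible at $(\tilde p,R)$, then $f(S)=1$ for $S=\{i:B_i\subseteq H\}$.
\end{enumerate}
For rational data, $G$ is computable in polynomial time.
\end{theorem}

The bundles contain $2mk$ links but use only $O(m+k)$ agents. This economy gives the optimal exponent in Theorem~\ref{thm:sparse}. It forces the bundles to share their agents, and the main difficulty is to detect that one bundle is intact without making the shared agents rigid.

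\subsubsection{The graph}
A \emph{strip} is a sequence of triangles $(c_{j-1},b_j,c_j)$, $j=1,\dots,J$. It has \emph{root} $c_0$, \emph{end} $c_J$ and \emph{tips} $b_1,\dots,b_J$. The backbone has six parts.

\begin{enumerate}
\item[(G1)] \emph{Base.} There is a link $oo'$. Every \emph{spare} agent is joined to $o$ and $o'$. The spares are $o''$, the agents $s_i^*,w_i^*$ for $i\in[m]$, and all agents that are not named in this construction.

\item[(G2)] \emph{Logic.} Each circuit node $h$ has a \emph{triple} of agents $x_h,x_h',z_h$. Both $x_h$ and $x'_h$ are joined to $o'$ and $z_h$. If $h$ is a gate, with predecessors $h_1,h_2$, then $z_h$ is joined to $o$. An AND gate has one \emph{junction} agent, joined to $x_{h_1},x'_{h_2},x_h$. An OR gate has two junctions, joined to $x_{h_j},x'_{h_j},x_h$ for $j=1$ and $j=2$ respectively.

\item[(G3)] \emph{Long strips.} There is a common strip with root $c_0=o$, end $c_k$ and tips $b_1,\dots,b_k$. For each input $i$ it is prolonged by two private triangles $(c_k,b_i',c_i')$ and $(c_i',b_i'',t_i)$. This gives the long strip of $i$, with root $o$ and end $t_i$.

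\item[(G4)] \emph{Short strips.} Each input $i$ has a strip with triangles $(s_i,a_i,s_i')$ and $(s'_i,a_i',s''_i)$. We add the links $s_it_i$, $s_i''o$ and $s_i''t_i$, and all four links between $\{a_i,a_i'\}$ and $\{b_i',b_i''\}$.

\item[(G5)] \emph{Amplifiers.} Each input $i$ has one more agent $w_i$ and the links $s_io''$, $w_is_i$, $w_is_i^*$, $z_iw_i$, $z_iw_i^*$.

\item[(G6)] \emph{Feedback.} Both $x_{h_*}$ and $x'_{h_*}$ are joined to every tip of every long strip.
\end{enumerate}

The bundle $B_i$ consists of all links between $\{a_i,a_i'\}$ and $\{b_1,\dots,b_k\}$. The backbone has at most $2n+5k+39g$ links, which is at most $3n$ when $C\ge39$.

Along a strip, pairwise independence determines nonzero numbers $\mu_{c_j},\tau_{b_j}$ by $\mu_{c_0}=1$ and
\begin{equation}\label{eq:rec}
\mu_{c_j}q_{c_j}=\mu_{c_{j-1}}q_{c_{j-1}}+\tau_{b_j}q_{b_j}.
\end{equation}
Suppose that the rows of a symmetric matrix $F$ obey the same recursion on every strip, so that
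\begin{equation}\label{eq:rows}
\mu_{c_j}F_{c_j\cdot}=F_{c_0\cdot}+\sum\nolimits_{l\le j}\tau_{b_l}F_{b_l\cdot}.
\end{equation}
Apply this to the short strip of input $i$ in the first index, and to its long strip in the second. Omitting the subscript $i$, we get
\begin{equation}\label{eq:key}
\begin{split}
\mu_{s''}\mu_tF_{s''t}-\mu_{s''}F_{s''o}&-\mu_tF_{st}+F_{so}\\
&=\sum\nolimits_{a,b}\tau_a\tau_bF_{ab}.
\end{split}
\end{equation}
Here $a$ runs over the tips of the short strip and $b$ over those of the long strip. Every pair in \eqref{eq:key} except $so$ is a link of $G$.

\subsubsection{Assigning the roles to agents}
We use only the first scaling axis, and put $q_v=(1,\tilde p_v^1)$. Fix a sufficiently small absolute rational constant $\eta>0$.

\begin{lemma}\label{lem:cluster}
There is a constant $C_\eta$ such that, for $N\ge2$, any $n\ge C_\eta N$ pairwise independent vectors of $\mathbb R^2$ can be renormalized so as to contain two disjoint sets, called sides, with these properties.
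\begin{enumerate}
\item[(i)] On side $1$, $q_v=(1,\theta_v)$. On side $2$, $q_v=(\theta_v,1)$. On both, $|\theta_v|\le\eta$.
\item[(ii)] Side $j$ consists of a core and a far set, of $N$ vectors each. If $\ell_j>0$ is the diameter of the $\theta$-values of the core, then each far value differs from each core value by at least $\ell_j/\eta$.
\end{enumerate}
\end{lemma}
\begin{pf}
Renormalize the vectors to the form $(1,x)$ and sort them by $x$. Put $J_1=\lceil2/\eta^2\rceil+3$, $J_2=2\lceil1/\eta\rceil+3$ and $C_\eta=J_1J_2$. Form $J_1$ consecutive groups of $J_2N$ points. Let the shortest group span an interval of length $\ell$ with midpoint $x_0$.

At least $J_1-3$ groups lie at distance at least $\ell$ from $x_0$. The map $x\mapsto1/(x-x_0)$ sends their intervals to disjoint subintervals of $[-1/\ell,1/\ell]$. One of these has length at most $\eta^2/\ell$; let $\beta$ be one of its endpoints. Apply the invertible linear map
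\[
(1,x)\mapsto\big(1-\beta(x-x_0),\ \eta(x-x_0)/\ell\big).
\]
On the shortest group, the second coordinate is at most $\eta$ times the first in absolute value. On the other selected group, the first is at most $\eta$ times the second. Rescaling gives (i).

Split each of these two groups into $J_2$ subgroups of size $N$, consecutive in $\theta$. Take the shortest as the core. At least $\lceil1/\eta\rceil$ subgroups lie between the core and one of the two extreme subgroups. Take that one as the far set.
\end{pf}

Apply the lemma with $N=k+10g$, which is possible when $C\ge10C_\eta$. Side~1 receives $o,o''$ and all agents named by the letters $x,c,t,a,w$. Side~2 receives $o'$, the junctions, and all agents named by $z,b,s$. Each side has at most $N$ roles. The agents $c_i'$ and $s_i'$ are placed in the far sets, and all other named agents in the cores.

In the core of side~1 we make two specific choices. First, we remove a closest remaining pair $m$ times, and use these pairs as $(w_i,w_i^*)$. Let $\delta_1$ be the gap of the last pair. Second, we choose $c_0,\dots,c_k$ from the remaining points in increasing order of $\theta$. With $\delta_2=\ell_2$, we have $0<\delta_1,\delta_2\le2\eta$ and
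\begin{equation}\label{eq:gaps}
\begin{gathered}
|\theta_{w_i}-\theta_{w_i^*}|\le\delta_1,\qquad |\theta_{s_i}-\theta_{s_i^*}|\le\delta_2,\\
\theta_{c_j}-\theta_{c_{j-1}}\ge\delta_1\quad(j\in[k]).
\end{gathered}
\end{equation}
For rational data, all these steps take polynomial time.

\begin{lemma}\label{lem:cert}
For this placement there are nonzero numbers $\lambda_e$, one for each bundle link $e$, with the following property. Let $f(S)=0$, and choose any link $e_i\in B_i$ for each $i\notin S$. Then $G-\{e_i:i\notin S\}$ has a certificate $F$ with $F_{e_i}=\lambda_{e_i}$ for all $i\notin S$. For rational data, the $\lambda_e$ are computable in polynomial time.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:cert}.
\end{pf}

We now prove Theorem~\ref{thm:program}.

\begin{pf}
For (b), suppose that $f(S)=0$, and choose $e_i\in B_i\setminus H$ for each $i\notin S$. Lemma~\ref{lem:cert} gives a certificate for $H$ on the first axis. By Lemmas~\ref{lem:line} and~\ref{lem:dual}, $H$ is not feasible.

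For (a), take any pairwise independent vectors $q$. Let $F$ be positive semidefinite on $\mathcal D$, and let it vanish on the diagonal, on $G_0$, and on $B_i$ for $i\in S$. By Lemmas~\ref{lem:line} and~\ref{lem:dual}, it suffices to prove $F=0$.

Let $U$ be a maximal null set containing $o,o'$. By Lemma~\ref{lem:tri}(ii), $U$ contains every agent whose row vanishes at two members of $U$. In particular it contains the spares.

\textbf{Step 1: the inputs in $S$.} By Lemma~\ref{lem:tri}(i), $F$ satisfies \eqref{eq:rows}. For $i\in S$, identity \eqref{eq:key} gives $F_{s_io}=0$. Since $s_io''$ is a link, $s_i\in U$. Then $w_i,z_i,x_i,x_i'$ belong to $U$, in this order.

\textbf{Step 2: the true gates.} Proceed in topological order. A true gate $h$ has a junction with two neighbors in $U$. This junction belongs to $U$, and then so do $x_h,z_h,x_h'$. Since $f(S)=1$, we obtain $x_{h_*},x'_{h_*}\in U$.

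\textbf{Step 3: all other agents.} By (G6), every tip of a long strip lies in $U$. So do $a_i,a_i'$, which are joined to $b_i',b_i''$. Next come $c_1,\dots,c_k$, and then $c_i',t_i,s_i,s_i',s_i''$ for every $i$. The amplifiers now put the triples of all inputs in $U$. The junctions and triples of all gates follow in topological order. Hence $U=V$ and $F=0$.
\end{pf}

\begin{corollary}\label{cor:family}
\begin{enumerate}
\item[(i)] Let $\mathcal F$ be a nonempty family of proper subsets of $[m]$ that is closed under taking subsets. Every admissible configuration with sufficiently many agents has a graph with $m$ marked links such that deleting the marked links indexed by $T$ leaves a feasible graph exactly when $T\in\mathcal F$.
\item[(ii)] There is an absolute constant $c>0$ such that every admissible configuration of $n\ge3C$ agents has a feasible graph with at least $cn^2$ links, none of which can be deleted without losing feasibility.
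\end{enumerate}
\end{corollary}
\begin{pf}
For (i), take $k=1$, mark one link in each bundle, and let $f(S)=1$ exactly when $[m]\setminus S\in\mathcal F$. For (ii), let $f$ be the AND of $m=k=\lfloor n/(3C)\rfloor$ inputs. A minimal feasible subgraph of $G$ contains all $2m^2$ bundle links.
\end{pf}

\begin{remark}
Several ingredients have precedents. Flexible complete bipartite frameworks on the line were characterized in \cite{JN2015}. Rigidity is spread by degree-two extensions in \cite{DJS2023}. Circuits are simulated by threshold processes in \cite{Chen2009}. Making every edge of a complete bipartite graph essential by means of sparse attachments is the idea behind Toft's dense color-critical graphs \cite{Toft1970}. What is added here is identity \eqref{eq:key} and the certificates of Lemma~\ref{lem:cert}, which exist on every admissible shape.
\end{remark}

\subsection{Sparsification}
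We need monotone circuits whose optimum is hard to estimate within almost their whole size.

\begin{lemma}\label{lem:gap}
For every $\varepsilon\in(0,1/2)$, the following problem is NP-hard. Given an integer $g$ in unary and a monotone circuit $f$ of size at most $g$, distinguish $\opt(f)\le g^{\varepsilon}$ from $\opt(f)\ge g^{1-\varepsilon}$.
\end{lemma}
\begin{pf}
See Appendix~\ref{app:gap}.
\end{pf}

\begin{theorem}\label{thm:sparse}
Fix $d\ge1$, $\varepsilon\in(0,1/2)$ and a reference family in $\mathbb R^d$. Given a graph $G$ on $n$ agents, it is NP-hard to distinguish the following cases at the reference configuration:
\begin{enumerate}
\item[(i)] some feasible subgraph has at most $n^{1+\varepsilon}$ links;
\item[(ii)] every feasible subgraph has at least $n^{2-\varepsilon}$ links.
\end{enumerate}
This remains true if $G$ is promised to be feasible at every admissible configuration. Consequently, for every $\varepsilon>0$, Problem~\ref{pb:sparse} is NP-hard to approximate within $n^{1-\varepsilon}$.
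\end{theorem}
\begin{pf}
Take $f$ and $g$ from Lemma~\ref{lem:gap} with parameter $\varepsilon/2$. We may assume that $g$ is large. Apply Theorem~\ref{thm:program} with $k=g$ and $n=2Cg$. Since $f([m])=1$, $G$ is feasible at every admissible configuration. By (a) and (b), the optimum of Problem~\ref{pb:sparse} lies between $2g\opt(f)$ and $2g\opt(f)+3n$. It is therefore either at most $2g^{1+\varepsilon/2}+3n\le n^{1+\varepsilon}$, or at least $2g^{2-\varepsilon/2}\ge n^{2-\varepsilon}$. The ratio is $n^{1-2\varepsilon}$, and $\varepsilon$ is arbitrary.
\end{pf}

\begin{remark}
Keeping all of $G$ approximates Problem~\ref{pb:sparse} within $(n-1)/2$, so the exponent cannot be raised. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves on this by a power of $n$. In particular, convex relaxations such as that of \cite{Li2026} cannot have such a guarantee once arbitrary links may be forbidden. The theorem makes no claim about the case in which $G$ is complete.
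\end{remark}

\subsection{Edge Removal and Agent Leaving}
In Problem~\ref{pb:repair} a working Laplacian is already known, and only one link or agent is lost. The same gap nevertheless appears.

\begin{theorem}\label{thm:repair}
Fix $d\ge1$, $\varepsilon\in(0,1/2)$ and a reference family in $\mathbb R^d$. Consider instances of Problem~\ref{pb:repair} on this family in which $L$ is rational and $E_{\rm add}=\emptyset$ is attainable. It is NP-hard to distinguish whether the optimal $|E_{\rm mod}|$ is at most $n^{1+\varepsilon}$ or at least $n^{2-\varepsilon}$. This holds for the removal of one link, and also for the departure of one agent of degree three.
\end{theorem}
\begin{pf}
Let $f$, $k=g$ and $G$ be as in the proof of Theorem~\ref{thm:sparse}. Choose an unnamed spare $u$ and put $e_*=ux_{h_*}$. The current graph is $G+e_*$. The event is either the removal of $e_*$ or the departure of $u$. Note that $G-u$ is the same construction with one spare fewer, so Theorem~\ref{thm:program}(a) and Lemma~\ref{lem:cert} also hold for it.

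\textbf{Step 1: the initial Laplacian.} List the agents as $v_1,\dots,v_n$. Begin with $o,o'$, the spares, and $x_{h_*},z_{h_*},x'_{h_*}$. Continue as in Step~3 of the proof of Theorem~\ref{thm:program}. In $G_0+e_*$, each $v_j$ with $j\ge3$ then has two earlier neighbors. Such graphs have definite stresses \cite{Alfakih2013}. We give a construction that controls the bit length.

Fix an axis. Let $\chi_j$ be a nonzero rational dependency among $v_j$ and two of its earlier neighbors. Then $\chi_3,\dots,\chi_j$ form a basis of the dependencies among $v_1,\dots,v_j$. By Remark~\ref{rem:cycle}, there is a multiple $A_j$ of a cycle stress on $v_1,\dots,v_{j-1}$, possibly zero, such that $\chi_j\chi_j^\top+A_j$ is supported on $G_0+e_*$ and the diagonal. Writing $A_j$ in the basis above gives an integer $M$ of polynomial bit length with
\[
A_j\succeq-M\sum\nolimits_{3\le l<j}\chi_l\chi_l^\top\quad\text{for all }j.
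\]
Since $M\sum_{j\ge1}(M+2)^{-j}<1$, the stress
\[
\sum\nolimits_{j\ge3}(M+2)^{-j}\big(\chi_j\chi_j^\top+A_j\big)
\]
is definite.

On the first axis, add small multiples of cycle stresses so that the resulting $\Omega^1$ is definite, is nonzero on every link of $G+e_*$, and satisfies
\begin{equation}\label{eq:sign}
\Omega^1_e\lambda_e<0\quad\text{for every bundle link }e .
\end{equation}
Here stresses and certificates are taken in the same normalization. Multipliers of polynomial bit length suffice, because the nonzero entries and eigenvalues of a rational symmetric matrix are at least $2^{-\mathrm{poly}}$ in absolute value. Define $L$ by \eqref{eq:L}.

\textbf{Step 2: upper bound.} Take $S$ with $f(S)=1$ and $|S|=\opt(f)$. Work on the agents that remain after the event. On each axis, extend the old weights on the bundles outside $S$ to a stress supported on those bundles and the backbone, using Remark~\ref{rem:cycle}. Add a large multiple of a definite stress whose links are exactly the backbone and the bundles in $S$. By \eqref{eq:L} this gives an update with $E_{\rm add}=\emptyset$ and
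\[
|E_{\rm mod}|\le2k\opt(f)+3n+1 .
\]

\textbf{Step 3: lower bound.} Let $L^+$ be any update with $E_{\rm add}=\emptyset$, and let $\Omega^+$ be its definite stress on the first axis, as in Lemma~\ref{lem:line}. Put $S=\{i:B_i\subseteq E_{\rm mod}\}$. Suppose that $f(S)=0$. Choose an unmodified link $e_i\in B_i$ for each $i\notin S$, and take $F$ from Lemma~\ref{lem:cert}. By \eqref{eq:pair} and \eqref{eq:sign},
\[
0<\langle\Omega^+,F\rangle=2\sum\nolimits_{i\notin S}\Omega^1_{e_i}\lambda_{e_i}<0,
\]
a contradiction. Hence $|E_{\rm mod}|\ge2k\opt(f)$. The gap follows as in Theorem~\ref{thm:sparse}.
\end{pf}

\begin{remark}
An agent can join with two new links and one modified weight \cite{HeJing}. Deletions are entirely different. Applying the proof above to the AND circuit of Corollary~\ref{cor:family}(ii) shows, with no complexity assumption, that every optimal response to a single deletion may have to change a positive fraction of all $\binom n2$ possible weights. This does not exclude cheap updates that give up the minimality of $E_{\rm add}$.
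\end{remark}

\subsection{Affine Formations}
Points $\tilde p_v\in\mathbb R^d$ are in \emph{general position} if any $d+1$ of them are affinely independent. Call a graph \emph{affinely feasible} if it has a definite stress for the vectors $(1,\tilde p_v)\in\mathbb R^{d+1}$. This is the positive semidefinite stress matrix of rank $n-d-1$ used in affine formation control \cite{Lin2016,Zhao2018}.

\begin{theorem}\label{thm:affine}
Fix $d\ge1$. Theorems~\ref{thm:program} and~\ref{thm:sparse} hold with ``affinely feasible'' in place of ``feasible'' and ``in general position'' in place of ``admissible''. In Theorem~\ref{thm:program} one then requires $n\ge C(g+k)+d$, and the backbone has at most $(d+2)n$ links.
\end{theorem}
\begin{pf}
Choose a set $W$ of $d-1$ agents. For $v\notin W$, let $q_v$ be the image of $(1,\tilde p_v)$ modulo the span of the vectors of $W$. By general position, the $q_v$ are pairwise independent vectors in a plane. Build $G$ on $V\setminus W$ for these vectors, and add to its backbone all links that meet $W$.

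Let $H$ be a graph on $V\setminus W$, and let $\hat H$ be $H$ together with all links that meet $W$. A certificate for $\hat H$ has zero rows at $W$. Restriction to $V\setminus W$ is an isomorphism from the dependencies of the vectors $(1,\tilde p_v)$ onto those of $q$. Hence $\hat H$ has a certificate if and only if $(H,q)$ has one. This holds for every configuration in general position, so Lemma~\ref{lem:dual} transfers (a) and (b). The proof of Theorem~\ref{thm:sparse} now applies with $n=2Cg+d$.
\end{pf}

\begin{remark}
A generic framework with $n\ge d+2$ vertices is universally rigid exactly when it is affinely feasible \cite{Connelly1982,GT2014}. Apply Theorem~\ref{thm:affine} to an AND circuit at a generic configuration. The resulting graph is universally rigid at every generic configuration, and every subgraph with this property contains all bundles. Thus minimally generically universally rigid graphs in $\mathbb R^d$ can have $\Theta(n^2)$ edges. The linear bound of \cite{GJ2022} has no analogue for universal rigidity.
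\end{remark}

\section{Conclusion}\label{sec:concl}
On every admissible shape with enough agents, the link failures that a formation spectrum tolerates can follow an arbitrary monotone circuit. This determines the approximability of the sparsest formation Laplacian on a prescribed sensing graph up to a factor $n^{\varepsilon}$. It also shows that, unless $\mathrm P=\mathrm{NP}$, the minimum-perturbation objective for edge removal and agent leaving cannot be met in polynomial time, even approximately and even by a central planner.

Our graphs need not arise from a common sensing radius, and the proofs use symmetric weights. The approximability for range-limited sensing graphs and for directed weights remains open.

\appendix
\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $k$, $f$ or the shape. Put $\kappa=\eta^{1/4}$.

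\begin{pf}
\textbf{(1) Strip coefficients.} Consider a long or short strip, written as $(c_{j-1},b_j,c_j)$, $j\in[J]$. The $c_j$ lie on one side and the tips on the other. Solving \eqref{eq:rec} gives
\[
\tau_{b_j}=\mu_{c_{j-1}}\frac{\theta_{c_j}-\theta_{c_{j-1}}}{1-\theta_{b_j}\theta_{c_j}},\qquad
\mu_{c_j}=\mu_{c_{j-1}}+\tau_{b_j}\theta_{b_j}.
\]
The total variation of $\theta$ along $c_0,\dots,c_J$ is at most $6\eta$. Therefore
\[
\mu_{c_j}=1+O(\eta^2),\quad \tau_{b_j}=(1+O(\eta^2))(\theta_{c_j}-\theta_{c_{j-1}}).
\]
The sequence $c_0,\dots,c_{J-2}$ is monotone in the core, $c_{J-1}$ is far, and $c_J$ is in the core. Lemma~\ref{lem:cluster}(ii) thus gives
\begin{equation}\label{eq:tau}
\begin{gathered}
\sum\nolimits_j|\tau_{b_j}|\le3|\tau_{b_J}|=O(\eta),\\
\Big|\sum\nolimits_j\tau_{b_j}\Big|=O(\eta)\,|\tau_{b_J}|.
\end{gathered}
\end{equation}
By \eqref{eq:gaps} and Lemma~\ref{lem:cluster}(ii), $|\tau_b|\ge\delta_1/2$ on long strips and $|\tau_a|\ge\delta_2/2$ on short strips. For a bundle link $ab$, define
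\begin{equation}\label{eq:lambda}
\lambda_{ab}=\frac{\gamma}{\tau_a\tau_b},\qquad\gamma=\delta_1\delta_2(\theta_{o''}-\theta_o).
\end{equation}
Then $0<|\lambda_{ab}|\le8\eta$.

\textbf{(2) The form of $F$.} We choose Euclidean vectors $y_v$ and vectors $\xi_v\in\mathbb R^2$, and set
\begin{equation}\label{eq:F}
F_{uv}=y_u\cdot y_v-\xi_u\cdot q_v-\xi_v\cdot q_u .
\end{equation}
For $\chi\in\mathcal D$ we have $\chi^\top F\chi=\|\sum_v\chi_vy_v\|^2\ge0$.

Write $\xi_v=(r_v,\zeta_v)$ on side~1 and $\xi_v=(\zeta_v,r_v)$ on side~2. Then
\[
\xi_v\cdot q_u=\begin{cases}r_v+\zeta_v\theta_u,&u,v\text{ on the same side},\\ r_v\theta_u+\zeta_v,&u,v\text{ on opposite sides}.\end{cases}
\]
Evaluate the circuit at $S$, and divide the agents into four classes.
\begin{itemize}
\item \emph{Pinned:} $o,o'$, the spares, the triples of true nodes, the junctions whose three neighbors belong to true nodes, and $s_i,w_i$ for $i\in S$. These have $y_v=0$ and $\xi_v=0$.
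\item \emph{Faint:} $s_i,w_i$ for $i\notin S$. These have $r_{s_i}=\delta_1\delta_2$ and $r_{w_i}=\delta_1$.
\item \emph{Free:} all tips, and the remaining triples and junctions. These have $r_v=1$, except for the last tips $a_i',b_i''$.
\item \emph{Derived:} the strip agents that are neither roots nor tips. Their $y_v$ and $\xi_v$ are defined by the recursion \eqref{eq:rec}, with $y$ or $\xi$ in place of $q$.
\end{itemize}
By the last choice and the bilinearity of \eqref{eq:F}, $F$ satisfies \eqref{eq:rows} and hence \eqref{eq:key}.

Let $v$ be faint, or free but not a tip. Then $v$ has at most one pinned neighbor $u$, and $u$ lies on the opposite side. For a junction this holds because two true neighbors force the third to be true. For the other agents it is read off from (G2)--(G6). Set $\zeta_v=-r_v\theta_u$, so that $F_{uv}=0$. If there is no such $u$, set $\zeta_v=0$. In particular,
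\begin{equation}\label{eq:so}
F_{s_io}=\gamma\ \ (i\notin S),\qquad F_{s_io}=0\ \ (i\in S).
\end{equation}

The remaining unknowns are $\zeta_v$ for all tips and $r_v$ for the last tips. We let them range over the box
\begin{equation}\label{eq:box}
|\zeta_v|\le\sqrt\eta,\qquad|r_v-1|\le1/2 .
\end{equation}

\textbf{(3) The vectors $y_v$.} For free and faint agents we use four groups of coordinates. Entries that are not specified are zero.

First, each free agent $v$ has the four entries
\[
\begin{aligned}
&(\kappa r_v,\ \kappa,\ \theta_v/\kappa,\ \zeta_v/\kappa)&&\text{on side 1},\\
&(\theta_v/\kappa,\ \zeta_v/\kappa,\ \kappa r_v,\ \kappa)&&\text{on side 2}.
\end{aligned}
\]
For free agents $u,v$ on opposite sides, these entries have inner product exactly $\xi_u\cdot q_v+\xi_v\cdot q_u$.

Second, there is one coordinate for each tip $b$ of the common strip, in which $b$ has entry $\kappa$. For each chosen link $e_i=ab$, the agent $a$ has entry $\lambda_{ab}/\kappa$ in the coordinate of $b$.

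Third, there is one coordinate for each ordered pair $(u,v)=(s_i,w_i)$ or $(w_i,z_i)$ with $i\notin S$. Put $Y=\xi_u\cdot q_v+\xi_v\cdot q_u$. In the two cases, $Y$ equals
\[
\begin{gathered}
\delta_1\delta_2(\theta_{w_i}-\theta_{o''})+\delta_1(\theta_{s_i}-\theta_{s_i^*}),\\
\delta_1(\theta_{z_i}-\theta_{s_i^*})+(\theta_{w_i}-\theta_{w_i^*}).
\end{gathered}
\]
By \eqref{eq:gaps}, $|Y|\le2r_u$. Also $r_u\le2\eta r_v$. Give $u$ the entry $\kappa\sqrt{r_u}$, and give $v$ the entry $Y/(\kappa\sqrt{r_u})$. The square of the latter is at most $8\sqrt\eta\,r_v$.

The entries assigned so far to any agent $v$ have total square $O(\sqrt\eta)\,r_v$, whereas $2\xi_v\cdot q_v\ge r_v$. Fourth, therefore, we can give each free or faint agent a private coordinate with a positive entry such that $\|y_v\|^2=2\xi_v\cdot q_v$.

All entries depend continuously on the unknowns. At every point of the box \eqref{eq:box}, the following hold.
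\begin{itemize}
\item $F_{vv}=0$ for all agents that are not derived.
\item For free $u,v$ on opposite sides, $F_{uv}=0$, except that $F_{e_i}=\lambda_{e_i}$.
\item $F$ vanishes on all links of (G1), (G2), (G5) and (G6). For (G6) we use $f(S)=0$, which makes $x_{h_*},x'_{h_*}$ free.
\end{itemize}
It remains to treat the strip triangles and the links $s_it_i$, $s_i''o$ and $s_i''t_i$.

\textbf{(4) A fixed point.} Consider again a long or short strip of input $i$, in the notation of part (1). Let $\rho$ be the root of the other strip of $i$. Thus $\{c_0,\rho\}=\{o,s_i\}$, and $\rho$ lies on the side of the tips. We want
\begin{equation}\label{eq:want}
F_{c_{j-1}b_j}=0\quad(j\in[J]),\qquad F_{c_J\rho}=0 .
\end{equation}
The vectors $y_o,y_{s_i}$ are orthogonal to those of all tips, and $\xi_o,\xi_{s_i}=O(\eta^2)$. On the box we therefore have
\[
F_{c_0b_j}=-\zeta_{b_j}+O(\eta),\qquad F_{b_j\rho}=-r_{b_j}+O(\eta),
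\]
and $F_{b_lb_j}=O(1)$. Also $|F_{c_0\rho}|\le|\gamma|=O(\eta)|\tau_{b_J}|$. Substituting into \eqref{eq:rows} and using \eqref{eq:tau}, we find
\begin{align*}
\zeta_{b_j}+\mu_{c_{j-1}}F_{c_{j-1}b_j}&=O(\eta),\\
r_{b_J}+\mu_{c_J}F_{c_J\rho}/\tau_{b_J}&=1+O(\eta).
\end{align*}
For the second line, note that $r_{b_j}=1$ for $j<J$, so that
\[
\sum\nolimits_j\tau_{b_j}r_{b_j}=\sum\nolimits_j\tau_{b_j}+\tau_{b_J}(r_{b_J}-1).
\]

Take the two left-hand sides as new values of $\zeta_{b_j}$ and $r_{b_J}$. For a tip of the common strip the expression does not depend on $i$, so each unknown receives exactly one new value. For small $\eta$ this is a continuous map of the box \eqref{eq:box} into itself. By Brouwer's theorem it has a fixed point, and there \eqref{eq:want} holds on every strip.

\textbf{(5) Conclusion.} Suppose that $F_{c_{j-1}c_{j-1}}=0$. By \eqref{eq:want}, the pair $\{c_{j-1},b_j\}$ is null. The row of $c_j$ is a combination of their rows, so the whole triangle is null. By induction, $F$ vanishes on all strip triangles and on the whole diagonal.

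The second equation in \eqref{eq:want} gives $F_{s_it_i}=F_{s_i''o}=0$. By \eqref{eq:lambda} and \eqref{eq:so}, the right side of \eqref{eq:key} equals $F_{s_io}$, both for $i\in S$ and for $i\notin S$. Hence $F_{s_i''t_i}=0$.

Finally, $y_o=y_{o'}=0$ and $y_{b_1}\ne0$. So $\chi^\top F\chi>0$ for a nonzero dependency $\chi$ among $o,o',b_1$. Thus $F$ is the required certificate.
\end{pf}

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
The classical NP-hardness factors for the minimum satisfying assignment of a monotone circuit are subpolynomial \cite{ABMP2001,DS2004}, and do not suffice here. We combine two known ideas. Umans \cite{Umans1999} encoded witnesses by dispersers to obtain polynomial gaps for nondeterministic circuits. Marx \cite{Marx2013} used a conjunction over perfect hash functions to build monotone circuits in the parameterized setting. Our circuit searches through the prefixes of a witness and stores them in hash tables.

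We use the following case of the expander theorem of Guruswami, Umans and Vadhan.

\begin{lemma}[\cite{GUV2009}]\label{lem:guv}
Fix $\alpha>0$. For all integers $\nu$ and $2\le K\le2^\nu$, there are $D=O((\nu\log K)^{1+1/\alpha})$, $M\le D^2K^{1+\alpha}$, and nonempty sets $\Gamma(x)\subseteq[M]$ of size at most $D$, one for each integer $0\le x<2^\nu$, with the following properties. The set $\Gamma(x)$ is computable in time polynomial in $\nu$. For every set $X$ of at most $K$ such integers, $|\bigcup_{x\in X}\Gamma(x)|\ge D|X|/2$.
\end{lemma}

We now prove Lemma~\ref{lem:gap}.

\begin{pf}
We reduce from 3SAT. Let $\alpha\le\varepsilon/5$ be the reciprocal of an integer. Let $\varphi$ be a formula with $\nu$ variables, where $\nu$ is large. Put $K=\nu^\beta$, with an integer constant $\beta$ so large that $\nu D\le K^\alpha$ in Lemma~\ref{lem:guv}. Then $K/2\le M\le K^{1+3\alpha}$.

\textbf{(1) Alive strings.} The circuit has input set $[M]$. Identify a bit string $x_1\cdots x_j$ with the integer $\sum_lx_l2^{l-1}$. Given $S\subseteq[M]$, call $x$ \emph{covered} if $\Gamma(x)\subseteq S$. Call a string \emph{alive} if all its nonempty prefixes are covered.

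Any one string of length $\nu$ is alive for some $S$ with $|S|\le\nu D$. On the other hand, if $|S|<K/2$, then fewer than $K$ integers are covered. The product of their positive differences is less than $2^{\nu K^2}$. So one of the first $\nu K^2$ primes does not divide this product, and the covered integers are distinct modulo that prime.

\textbf{(2) The circuit.} A \emph{register} of length $j$ has one activity wire and two wires for each of $j$ bits. It \emph{holds} $x$ if the activity wire is $1$ and the $l$-th pair is $(x_l,1-x_l)$ for each $l$. It is \emph{empty} if all its wires are $0$. By De Morgan's laws, a Boolean circuit in $x$ can be simulated on a register holding $x$ by a monotone circuit of proportional size. For the moment we allow constants.

For $b\in\{0,1\}$, an \emph{extension unit} reads a register and computes the test
\[
\text{activity}\ \wedge\bigwedge_{y\in[M]}\big([y\in S]\vee[y\notin\Gamma(xb)]\big),
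\]
where $[y\notin\Gamma(xb)]$ is simulated in this way. It appends the pair $(b,1-b)$ and takes the AND of every wire with the test. The unit is monotone and has polynomial size. It maps an empty register to an empty one. If its input holds $x$, its output holds $xb$ when $xb$ is covered, and is empty otherwise.

For each of the first $\nu K^2$ primes $\pi$, build registers $(j,u)$ of length $j$, for $0\le j\le\nu$ and $u\in\mathbb Z/\pi\mathbb Z$. Register $(0,0)$ holds the string of length zero, and the other registers $(0,u)$ are empty. Register $(j,u)$ is the wirewise OR of the $0$-extension of $(j-1,u)$ and the $1$-extension of $(j-1,u-2^{j-1})$.

Let $A_\pi$ be the OR over $u$ of the statement that register $(\nu,u)$ is active and satisfies $\varphi$, with each literal read from its own wire. Put
\[
f_1=\Big(\bigwedge\nolimits_\pi A_\pi\Big)\vee\bigwedge\nolimits_{y\in[M]}[y\in S].
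\]
Since $f_1(\emptyset)=0$ and $f_1([M])=1$, the constants can be eliminated. We obtain a monotone circuit of size at most $K^c$, for a constant $c$.

\textbf{(3) The gap.} Let $x$ be an alive string of length $j$. By monotonicity and induction on $j$, for every $\pi$ the register $(j,x\bmod\pi)$ is wirewise at least a register holding $x$. So $f_1(S)=1$ whenever a satisfying assignment is alive. If $\varphi$ is satisfiable, this gives $\opt(f_1)\le\nu D\le K^\alpha$.

Now let $|S|<K/2$, and take a prime $\pi$ that separates the covered integers. We claim that register $(j,u)$ holds the alive string of length $j$ and residue $u$ if there is one, and is empty otherwise. Indeed, by induction, the nonempty extensions that feed this register hold exactly the alive strings of that length and residue, and there is at most one such string. Thus $A_\pi=1$ implies that $\varphi$ is satisfiable. Since $S\ne[M]$, an unsatisfiable $\varphi$ gives $f_1(S)=0$. In that case $\opt(f_1)\ge K/2\ge K^{1-\alpha}$.

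\textbf{(4) Composition.} Define $f_{t+1}$ by feeding each input of $f_1$ with a separate copy of $f_t$. Then $\opt(f_t)=\opt(f_1)^t$, and $f_t$ has size at most $K^cM^t$. Choose a constant $t\ge c/\alpha$ that is divisible by $1/\alpha$, and put $g=K^{t(1+4\alpha)}$. The circuit $f_t$ has size at most $g$, and $g$ is polynomial in $\nu$.

If $\varphi$ is satisfiable, then $\opt(f_t)\le K^{t\alpha}\le g^\varepsilon$. Otherwise $\opt(f_t)\ge K^{t(1-\alpha)}\ge g^{1-5\alpha}\ge g^{1-\varepsilon}$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{ABMP2001}
M.~Alekhnovich, S.~Buss, S.~Moran, and T.~Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. \emph{J. Symbolic Logic}, 66(1), 2001.

\bibitem{Alfakih2013}
A.~Y. Alfakih, N.~Taheri, and Y.~Ye. On stress matrices of $(d+1)$-lateration frameworks in general position. \emph{Math. Program.}, 137, 2013.

\bibitem{Chen2009}
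N.~Chen. On the approximability of influence in social networks. \emph{SIAM J. Discrete Math.}, 23(3), 2009.

\bibitem{Connelly1982}
R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66, 1982.

\bibitem{CG2015}
R.~Connelly and S.~J. Gortler. Prestress stability of triangulated convex polytopes and universal second order rigidity. arXiv:1510.04185, 2015.

\bibitem{DJS2023}
G.~Z. Dantas e Moura, T.~Jord\'an, and C.~Silverman. On generic universal rigidity on the line. arXiv:2305.14027, 2023.

\bibitem{DS2004}
I.~Dinur and S.~Safra. On the hardness of approximating label-cover. \emph{Inform. Process. Lett.}, 89(5), 2004.

\bibitem{GJ2022}
D.~Garamv\"olgyi and T.~Jord\'an. Minimally globally rigid graphs. arXiv:2202.11617, 2022.

\bibitem{GT2014}
S.~J. Gortler and D.~P. Thurston. Characterizing the universal rigidity of generic frameworks. \emph{Discrete Comput. Geom.}, 51(4), 2014.

\bibitem{GUV2009}
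V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.

\bibitem{HeJoin}
T.~He and G.~Jing. Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining. arXiv:2605.29191, 2026.

\bibitem{HeJing}
T.~He and G.~Jing. Laplacian spectral shaping for non-uniform scaling formation control of open multi-agent systems. arXiv:2607.16709, 2026.

\bibitem{JN2015}
T.~Jord\'an and V.-H. Nguyen. On universally rigid frameworks on the line. \emph{Contrib. Discrete Math.}, 10(2):10--21, 2015.

\bibitem{Kelly2014}
S.~D. Kelly and A.~Micheletti. A class of minimal generically universally rigid frameworks. arXiv:1412.3436, 2014.

\bibitem{Li2026}
Z.~Li, G.~Leus, and R.~T. Rajan. Multicluster design and control of large-scale affine formations. arXiv:2603.27020, 2026.

\bibitem{Lin2016}
Z.~Lin, L.~Wang, Z.~Chen, M.~Fu, and Z.~Han. Necessary and sufficient graphical conditions for affine formation control. \emph{IEEE Trans. Automat. Control}, 61(10), 2016.

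\bibitem{Marx2013}
D.~Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. System Sci.}, 79(1), 2013.

\bibitem{Toft1970}
B.~Toft. On the maximal number of edges of critical $k$-chromatic graphs. \emph{Studia Sci. Math. Hungar.}, 5, 1970.

\bibitem{Umans1999}
C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{Proc. 40th IEEE Symp. Foundations of Computer Science}, 1999.

\bibitem{Xiao2022}
F.~Xiao, Q.~Yang, X.~Zhao, and H.~Fang. A framework for optimized topology design and leader selection in affine formation control. \emph{IEEE Robot. Autom. Lett.}, 7(4), 2022.

\bibitem{Zhao2018}
S.~Zhao. Affine formation maneuver control of multiagent systems. \emph{IEEE Trans. Automat. Control}, 63(12), 2018.

\end{thebibliography}

\end{document}
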